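# Sharp bounds for testing the compatibility of data sets with a common prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior-constrained parameter goodness-of-fit statistics PG\* and PG⁺ of Coloma, Maltoni and Schwetz test whether data sets sharing a prior are compatible. Their known null distributions depend on covariance matrices, and they require each data set to determine all parameters, far from physical boundaries. Within the same Gaussian approximation, we first obtain both distributions for any number of data sets and parameters, with singular Fisher matrices allowed. We then find the largest tail probability of PG\* over all Fisher matrices, prior strengths and physical regions. It is the tail of a weighted difference of two $\chi^2$ variables and is fixed by counting parameters. For two data sets without boundaries we solve the same problem for PG⁺. Finally, we compute the far tail of PG\* at flat boundaries. This shows exactly when one boundary on a nuisance parameter makes the published $p$-value too small by an unbounded factor.

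## 1 Introduction

Before experiments are combined in a global fit, one has to check that the same parameter values can describe all of them. A standard frequentist tool is the parameter goodness-of-fit (PG) test [1], whose $p$-value is found by counting parameters. This simplicity is lost when the data sets share an external constraint, or prior, on $q$ nuisance parameters. Coloma, Maltoni and Schwetz [2] introduced two statistics for that situation, PG\* and PG⁺. Their main result is that, for two data sets and $p$ further parameters, PG\* is distributed in the Gaussian approximation as

$$\chi^2_p+\sum_{i=1}^q\rho_i\,(X_i-Y_i),\qquad X_i,Y_i\sim\chi^2_1 . \tag{1.1}$$

The $\rho_i$ are canonical correlations computed from the covariance matrices. Here and below, all $\chi^2$ variables in such a sum are independent. Ref. [2] also derives the law of PG⁺ for $q=1$, and that of PG\* for more than two data sets when $p=q=1$. A revised version, with Li, adds a nested likelihood-ratio statistic. These tests are used in the NuFit 7.0 analysis [3].

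Equation (1.1) has three limitations. Each data set must determine all parameters by itself, which is impossible when it has more systematics than bins. The best fits must be far from physical boundaries. And no $p$-value can be quoted until the covariance matrices are known.

This work removes all three. Consider $N$ data sets and a closed physical region, not necessarily convex, which restricts $k$ linear combinations of the parameters. Let $\nu$ be the number of degrees of freedom of the ordinary PG test at fixed nuisance parameters, so that $\nu=p$ in (1.1). Our main result for the PG\* statistic $T^*_C$ is

$$\sup\ \Pr\big(T^*_C>z\big)=\Pr\big(\chi^2_{\nu+k+(N-1)q}-(N-1)\chi^2_q>z\big). \tag{1.2}$$

The supremum runs over all models with the given $N,\nu,q,k$. The identity holds for positive $z\ge\nu+k$ if $N=2$, and for $z\ge\nu+k+2N$ in general. These thresholds do not depend on $q$, and for $N=2$ no smaller one has this property. We also obtain the exact laws of both statistics without boundaries, a sharp bound for PG⁺, and the exact far tail of PG\* at flat boundaries.

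In cosmology, Refs. [4,5] express related tension statistics as Gaussian quadratic forms. Likelihood ratios of nested hypotheses with boundaries have a large literature [6,7], but PG\* and PG⁺ are not of that type. The ordinary PG test has been calibrated by simulation in Ref. [8].

Our derivation of the exact laws extends the projector method of Ref. [2]. To compare tails we shift weight between two $\chi^2$ terms and locate the mode of an auxiliary density. This method comes from Refs. [9] and was applied to indefinite forms in Ref. [10]. We combine it with a description of the possible weights and with a bound on the mode that is independent of their number.

Section 2 fixes the notation. Sections 3 and 4 treat PG\* and PG⁺ without boundaries, and section 5 adds the boundaries. Section 6 gives numerical examples and section 7 a summary. Two facts about generalised $\chi^2$ distributions are proved in appendix A.

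## 2 Setup and definition of the test statistics

We consider $N\ge2$ independent data sets and parameters $x=(\theta,\xi)\in\mathbb R^p\times\mathbb R^q$. In the Gaussian approximation the errors are normal and the predictions are linear in $x$. We whiten the data and rescale $\xi$ so that the prior has unit covariance. Then

$$y_S=A_S\theta+B_S\xi+g_S\quad(S=1,\dots,N),\qquad y_P=\xi+g_P , \tag{2.1}$$

or $y=Jx+g$ in stacked form, with $g$ standard normal. Our only assumption is that the combined Fisher matrix $F=J^TJ$ is invertible. We take the true value of $x$ as the origin.

Let $\chi^2_S=|y_S-A_S\theta-B_S\xi|^2$. The prior always enters through the pull term $\Delta\chi^2_P=|y_P-\xi|^2$. Put $\chi^2_{SP}=\chi^2_S+\Delta\chi^2_P$ and $\chi^2_{\rm all}=\sum_S\chi^2_S+\Delta\chi^2_P$.

The physical region is a closed set $C$ containing the true value. We say that it restricts $k$ combinations of parameters if $C+L=C$ for a linear subspace $L$ of codimension $k$. With $\hat x_C$ a minimiser of $\chi^2_{\rm all}$ on $C$, the statistics of Ref. [2] are

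$$T^*_C=\chi^2_{\rm all}(\hat x_C)-\sum_S\inf_C\chi^2_{SP}, \tag{2.2}$$

$$T^+_C=\sum_S\Big[\chi^2_{SP}(\hat x_C)-\inf_C\chi^2_{SP}\Big]=T^*_C+(N-1)\,\Delta\chi^2_P(\hat\xi_C). \tag{2.3}$$

We drop the subscript when $C=\mathbb R^{p+q}$.

Let $P_S$ be the projector onto the orthogonal complement of the range of $A_S$, and define

$$\nu=\sum_S\operatorname{rank}A_S-p,\qquad G_S=B_S^TP_SB_S,\qquad M_S=G_S(I+G_S)^{-1},\qquad U=(F^{-1})_{\xi\xi}. \tag{2.4}$$

Thus $G_S$ is the information on $\xi$ in data set $S$ after profiling over $\theta$, and $U$ is the covariance of $\xi$ in the combined fit. We have $0\le M_S<I$.

A model is called *regular* if each data set alone has an invertible Fisher matrix, as assumed in Ref. [2]. In that case $\nu=(N-1)p$, and $G_S^{-1}$ is the covariance of $\xi$ from data set $S$. We write $Q_n(z)=\Pr(\chi^2_n>z)$.

## 3 The PG\* test statistic

### 3.1 Derivation of the distribution

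We first eliminate $\theta$. Let $A$, $B$ and $y_D$ be obtained by stacking the $A_S$, $B_S$ and $y_S$. The range of $A$ has dimension $p$ and lies in $\bigoplus_S\operatorname{range}A_S$. Let $P_0$ project onto its orthogonal complement within that space, which has dimension $\nu$. Then

$$\min_\theta\chi^2_S=|P_S(y_S-B_S\xi)|^2,\qquad \min_\theta\sum_S\chi^2_S=\sum_S\min_\theta\chi^2_S+|P_0(y_D-B\xi)|^2 .$$

The first expression equals $|w_S-G_S^{1/2}\xi|^2$ plus a term free of $\xi$, which cancels in (2.2) and (2.3). Here $w_S\in\mathbb R^q$ is standard normal, once we fill its components in $\ker G_S$ with independent noise. In an orthonormal basis the $P_0$ term reads $|w_0-B_0\xi|^2$, with $w_0\in\mathbb R^\nu$.

Set $w_P=y_P$. The vector $w=(w_0,w_1,\dots,w_N,w_P)$ is standard normal, because its parts come from orthogonal subspaces. The combined fit has become a least-squares fit of $w$ with design matrix

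$$\mathcal J=\big(B_0;\,G_1^{1/2};\dots;G_N^{1/2};\,I\big),\qquad \mathcal J^T\mathcal J=U^{-1}.$$

Its minimum is $w^T\Pi w$, where the projector $\Pi=I-\mathcal JU\mathcal J^T$ has rank $\nu+Nq$. The fit of data set $S$ with the prior has minimum $|d_S|^2$, where

$$d_S=(I-M_S)^{1/2}w_S-M_S^{1/2}w_P . \tag{3.1}$$

Write $(d_1,\dots,d_N)=\mathcal Dw$. Since $\mathcal D\mathcal J=0$, we have $\mathcal D\Pi=\mathcal D$ and

$$T^*=w^TKw,\qquad K=\Pi-\mathcal D^T\mathcal D. \tag{3.2}$$

Let $M=\operatorname{diag}(M_1,\dots,M_N)$. Let $\Omega$ be the $N\times N$ block matrix with zero diagonal blocks and all other blocks equal to $-I_q$. By (3.1),

$$\mathcal D\mathcal D^T=I-\Lambda,\qquad \Lambda=M^{1/2}\,\Omega\,M^{1/2}.$$

On the range of $\Pi$, the spectrum of $K$ therefore consists of $\nu$ ones and the $Nq$ eigenvalues of $\Lambda$.

The matrix $\Omega$ has eigenvalue $1$ with multiplicity $(N-1)q$, and eigenvalue $-(N-1)$ with multiplicity $q$. Hence $\Lambda$ has at most $(N-1)q$ positive and at most $q$ negative eigenvalues. It also satisfies $-(N-1)M\le\Lambda\le M$ and has zero trace. We obtain

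$$T^*\overset d=\chi^2_\nu+\sum_{i=1}^{(N-1)q}a_iX_i-\sum_{j=1}^qb_jY_j , \tag{3.3}$$

where the eigenvalues $a_i$ and $-b_j$ of $\Lambda$ obey

$$0\le a_i\le1,\qquad 0\le b_j\le N-1,\qquad \sum_ia_i=\sum_jb_j . \tag{3.4}$$

For $N=2$ the eigenvalues are $\pm\rho_i$, with $\rho_i$ the singular values of $M_1^{1/2}M_2^{1/2}$. For regular models this is (1.1).

**Characteristic function.** Only $q\times q$ matrices are needed to evaluate (3.3). Put $K'=I-\mathcal D^T\mathcal D$, so that

$$w^T(I-sK')w=(1-s)|w|^2+s\sum_S|d_S|^2 .$$

The $w_0$ block of this form is $(1-s)I_\nu$. The $w_S$ block is $I-sM_S$, and it couples only to $w_P$. For small $s$, eliminating these blocks leaves on $w_P$ the Schur complement

$$(1-s)I+\sum_S\big[sM_S-s^2M_S(I-M_S)(I-sM_S)^{-1}\big]=(1-s)H(s), \tag{3.5}$$

where $H(s)=I+s\sum_SM_S(I-sM_S)^{-1}$. The matrix $K'$ equals $K$ on the range of $\Pi$, and it is the identity on the $q$-dimensional complement. Therefore

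$$\det(I-sK)=(1-s)^\nu\,\det H(s)\prod_S\det(I-sM_S). \tag{3.6}$$

This is an identity of rational functions, so it extends to imaginary $s$. The characteristic function of $T^*$ is $\det(I-2itK)^{-1/2}$, with the root continued from $t=0$.

### 3.2 Sharp bounds for two data sets

For use in section 5 we replace $\nu$ by any integer $n\ge0$. Fix $z>0$ and let

$$W=\chi^2_n+\sum_ia_iX_i-\sum_jb_jY_j ,$$

with weights obeying (3.4). The probability $\Pr(W>z)$ is continuous in the weights, because $W$ has no atom at $z$. For $a_i,b_j>0$, eq. (A.1) of the appendix gives

$$\Big(\frac{\partial}{\partial a_i}+\frac{\partial}{\partial b_j}\Big)\Pr(W>z)=-2(a_i+b_j)\,f_{ij}'(z), \tag{3.7}$$

where $f_{ij}$ is the density of $W_{ij}=W+a_i\chi^2_2-b_j\chi^2_2$. We therefore need to know where this density decreases.

Let $N=2$ and $a_i=b_i=\rho_i$. A difference of two independent $\chi^2_1$ variables has the law of $2ZZ'$, with $Z,Z'$ independent standard normal. Conditioning on one factor in each product shows that

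$$W_{ii}\overset d=\chi^2_n+\sigma Z,$$

with an independent random scale $\sigma>0$.

For fixed $\sigma$, the density $h$ of $\chi^2_n+\sigma Z$ is smooth and unimodal (see appendix A). Differentiating its characteristic function gives

$$x\,h(x)=-\sigma^2h'(x)+n\,\tilde h(x),$$

where $\tilde h$ is the convolution of $h$ with the $\chi^2_2$ density. At the mode we have $h'=0$ and $\tilde h\le h$, so the mode is at most $n$. Thus $h$ is non-increasing on $[n,\infty)$ for every $\sigma$, and so is the mixture $f_{ii}$.

By (3.7), the tail at any $z\ge n$ is non-decreasing in each $\rho_i$. Moving all $\rho_i$ to $0$ or to $1$ yields

$$Q_n(z)\le\Pr(W>z)\le\Pr\big(\chi^2_{n+q}-\chi^2_q>z\big),\qquad z\ge n. \tag{3.8}$$

**The threshold is optimal.** Let $0<z<n$, and denote the right-hand side of (3.8) by $\pi_q$. With $X\sim\chi^2_n$, $Y\sim\chi^2_q$ and $\Phi$ the normal distribution function,

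$$\sqrt q\,\big(\pi_q-\tfrac12\big)=\sqrt q\;\mathbb E\Big[\Phi\Big(\frac{X-z}{2\sqrt Y}\Big)-\frac12\Big]\ \longrightarrow\ \frac{n-z}{2\sqrt{2\pi}}>0\qquad(q\to\infty).$$

The limit may be taken inside the expectation because $|X-z|\sqrt{q/Y}$ is bounded in $L^2$ for $q\ge3$. So $\pi_q$ tends to $1/2$ from above, and there is a fixed $q'$ with $\pi_{q'}>\pi_q$ for all large $q$. Taking $q'$ correlations close to $1$ and the others close to $0$ then violates the upper bound in (3.8).

### 3.3 Generalization to an arbitrary number of data sets

For $N\ge3$ the positive and negative weights no longer pair up, and we use the mode bound (A.3). The variable $W_{ij}$ has mean $n+2a_i-2b_j\le n+2$, and its smallest weight is at least $-(N-1)$. Hence $f'_{ij}(z)\le0$ for $z\ge n+2N$. For such $z$, raising one $a_i$ and one $b_j$ by the same amount cannot lower the tail.

If some $a_i<1$, the sum rule in (3.4) forces some $b_j<N-1$. We raise both until one of them reaches its maximum. After finitely many such steps, all $a_i=1$ and all $b_j=N-1$. In the same way we can lower the weights in pairs until all vanish. Together with section 3.2, this proves

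$$Q_n(z)\le\Pr(W>z)\le\Pr\big(\chi^2_{n+(N-1)q}-(N-1)\chi^2_q>z\big) \tag{3.9}$$

for the weights of any model and all positive $z\ge z_N(n)$, where

$$z_2(n)=n,\qquad z_N(n)=n+2N\quad(N\ge3).$$

For $n=\nu$ these are bounds on the $p$-value of PG\*.

**Limiting cases: weak and strong priors.** Let every data set measure $\xi$ directly, and vary the width of the prior. A strong prior gives $M_S\to0$ and $\Lambda\to0$. A weak prior gives $M_S\to I$ and $\Lambda\to\Omega$. Both sides of (3.9) are therefore approached, and by regular models when $\nu=(N-1)p$. In particular, above the threshold the strong-prior approximation $\chi^2_\nu$ can only overstate a tension.

## 4 The PG⁺ test statistic

### 4.1 Derivation of the distribution

Let $\iota$ be the inclusion of the prior coordinates, so that $\iota^Tw=w_P$, and put $\gamma=N-1$. The prior residual of the combined fit is $\iota^T\Pi w$. By (2.3),

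$$T^+=w^TK^+w,\qquad K^+=K+\gamma\,\Pi\iota\iota^T\Pi . \tag{4.1}$$

Equation (3.5) says that $\iota^T(I-sK')^{-1}\iota=H(s)^{-1}/(1-s)$. We also have

$$(I-sK')^{-1}=\Pi(I-sK)^{-1}\Pi+\frac{I-\Pi}{1-s},\qquad \iota^T(I-\Pi)\iota=U.$$

It follows that $\iota^T\Pi(I-sK)^{-1}\Pi\iota=[H(s)^{-1}-U]/(1-s)$. The matrix determinant lemma and (3.6) now give

$$\det(I-sK^+)=(1-s)^{\nu-q}\,\det\!\Big[H(s)\big((1-s)I+\gamma sU\big)-\gamma sI\Big]\prod_S\det(I-sM_S). \tag{4.2}$$

The characteristic function of $T^+$ is $\det(I-2itK^+)^{-1/2}$, for any $N$, $p$ and $q$. For a regular model with $N=2$ and $p=q=1$, eq. (4.2) is equivalent to the cubic equation of Ref. [2].

### 4.2 Sharp bound

The matrix $K^+$ is positive semi-definite because $T^+\ge0$. Since $K\le\Pi$, eq. (4.1) shows that its eigenvalues are at most $N$, and that at most $q$ of them exceed $1$. Their sum is $\nu+\gamma\operatorname{tr}(I-U)$, which is at most

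$$\tau=\nu+(N-1)q .$$

Put $r=\min(q,\lfloor\tau/N\rfloor)$ and assume

$$r=q\qquad\text{or}\qquad\tau-Nr\le1 . \tag{4.3}$$

This always holds for two data sets. It holds for any $N$ if $\nu\ge q$.

We append weights from $[0,1]$ until the sum is $\tau$, which can only increase the tail. The sum of the $j$ largest weights is then at most $\min(Nj,\tau)$. For $j>q$ it is also at most $Nq+j-q$. By (4.3), the weights are majorised by the vector with $r$ entries equal to $N$, with $\tau-Nr$ entries equal to $1$, and with zeros elsewhere.

This vector can therefore be reached by finitely many transfers from a smaller or equal weight to a larger one [11]. All weights stay in $[0,N]$ along the way. During a transfer, the auxiliary variable in (A.1) has non-negative weights and mean at most $\tau+4N$. By (A.3), its density is non-increasing beyond that point. Hence

$$\Pr(T^+>z)\le\Pr\big(N\chi^2_r+\chi^2_{\tau-Nr}>z\big),\qquad z\ge\tau+4N. \tag{4.4}$$

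If (4.3) fails, the same argument gives (4.4) with $\chi^2_{\tau-Nr}$ replaced by $(\tau-Nr)\chi^2_1$. We do not claim that this variant is sharp.

**Limiting cases: the bound is approached.** Suppose first that $\nu\ge q$. Let the columns of $\epsilon B$ be $q$ orthonormal vectors in the range of $P_0$. Then no single data set carries information on $\xi$, but their combination does: $M_S=0$ and $U=(1+\epsilon^{-2})^{-1}I$. As $\epsilon\to0$, the polynomial (4.2) tends to $(1-s)^{\nu-q}(1-Ns)^q$. This is the law in (4.4).

Now let $\nu<q$. Take $r$ nuisance parameters and $q-r$ extra model parameters, each of the latter measured by one further data point in every data set. This replaces $\nu$ by $\nu'=\nu+(N-1)(q-r)$, and $\nu'-r=\tau-Nr\ge0$. The construction just given therefore approaches the law in (4.4).

It remains to give the extra parameters a prior of width $1/\delta$, which restores the values $\nu$ and $q$. In the original data space,

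$$T^+=\sum_S|\Pi_{SP}(I-JF^{-1}J^T)g|^2, \tag{4.5}$$

where $\Pi_{SP}$ projects onto the possible predictions for data set $S$ and the prior. No design matrix drops rank at $\delta=0$, so these projectors are continuous there. The law is thus unchanged in the limit $\delta\to0$.

Under (4.3), the right-hand side of (4.4) is therefore the supremum over all models without boundaries with the given $N,\nu,q$. If $\nu=(N-1)p$, regular models suffice. One lets every data set measure $\theta$, adds to each an arbitrarily weak measurement of $\xi$, and uses the same continuity.

## 5 Physical boundaries

### 5.1 Arbitrary regions

Let $\hat x$ be the unrestricted combined best fit. Restricting to $C$ raises the combined minimum by

$$D=\min_{x\in C}|J(x-\hat x)|^2\le X,\qquad X=\min_{x\in L}|J(x-\hat x)|^2\sim\chi^2_k ,$$

where we used $L\subset C$. The restriction cannot lower the individual minima, so $T^*_C\le T^*+X$. The statistic $T^*$ depends only on the residual $y-J\hat x$, which is independent of $\hat x$. Hence

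$$\Pr(T^*_C>z)\le\Pr\Big(\chi^2_{\nu+k}+\sum_ia_iX_i-\sum_jb_jY_j>z\Big)\qquad\text{for all }z. \tag{5.1}$$

In particular, (1.1) gives a valid $p$-value for every closed region once $p$ is replaced by $p+k$.

The bound (5.1) cannot be improved for any given weights. Take a model without boundaries and add model parameters $u,v\in\mathbb R^k$. Let the first data set also measure $u+v$ and the second $u-v$, with unit errors, and impose $|u_i|\le\epsilon$. This changes neither $\nu$ nor the $M_S$. Each individual fit absorbs its new data points in $v$. The combined minimum gains an independent term, which tends to $\chi^2_k$ as $\epsilon\to0$.

We now apply (3.9) with $n=\nu+k$ to (5.1), and apply the last construction to the weak-prior models of section 3.3. This proves the main result:

$$\boxed{\ \sup\ \Pr\big(T^*_C>z\big)=\Pr\big(\chi^2_{\nu+k+(N-1)q}-(N-1)\chi^2_q>z\big)\ } \tag{5.2}$$

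for all positive $z\ge z_N(\nu+k)$. The supremum is over all models (2.1) and closed regions with the given $N,\nu,q,k$.

For $k>0$ this construction uses singular Fisher matrices. Section 6.2 gives regular models with convex regions that come within a factor $8$ of (5.1).

For PG⁺, replacing each $\inf_C$ in (2.3) by the unrestricted minimum gives $T^+_C\le\sum_S|\Pi_{SP}(y-J\hat x_C)|^2$. By (4.5) and the triangle inequality,

$$\sqrt{T^+_C}\le\sqrt{T^+}+\sqrt{NX}, \tag{5.3}$$

where $X\sim\chi^2_k$ is independent of $T^+$.

### 5.2 Exact tail at flat boundaries

We now fix the model, and let $C$ be a polyhedral cone with the true value at its vertex. In data space, let $\mathcal K_0$ be the polar cone of $JC$. Let $\mathcal K_S$ be the set of data with $\inf_C\chi^2_{SP}=0$. All these sets are polyhedral cones, and $\inf_C\chi^2_{SP}=\operatorname{dist}^2(g,\mathcal K_S)$. The squared distances from $g$ to a closed convex cone and to its polar add up to $|g|^2$. Therefore

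$$T^*_C=|g|^2-\Delta(g),\qquad\Delta(g)=\sum_{i=0}^N\operatorname{dist}^2(g,\mathcal K_i). \tag{5.4}$$

Let $\mathcal K=\bigcap_i\mathcal K_i$, let $V$ be its linear span, and suppose $m=\dim V\ge1$. Hoffman's theorem [12] bounds the distance to a non-empty polyhedron by a constant times the largest violation of its defining inequalities. It gives $\Delta(g)\ge c\operatorname{dist}^2(g,\mathcal K)$ for some $0<c\le1$.

Write $g=R\omega+v$, with $\omega$ a unit vector in $V$ and $v\perp V$. Then $R^2\sim\chi^2_m$, and $R$, $\omega$ and $v$ are independent. Moreover $\Delta(g)\ge c|v|^2$.

Fix $\omega$ and $v$, and let $R\to\infty$. If $\omega\notin\mathcal K$, then $\Delta\to\infty$. If $\omega$ lies in the relative interior of $\mathcal K$, the sets $\mathcal K_i-R\omega$ increase to $\mathcal K_i+V$, so that

$$\Delta(R\omega+v)\to\Delta_\infty(v)=\sum_i\operatorname{dist}^2(v,\mathcal K_i+V)\ge c|v|^2 .$$

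The remaining directions $\omega$ have measure zero.

The event $T^*_C>z$ forces $R^2>z-|v|^2$, and $Q_m(z-t)/Q_m(z)\to e^{t/2}$ as $z\to\infty$. Hence $\Pr(T^*_C>z\mid\omega,v)/Q_m(z)$ tends to $0$ in the first case, and to $e^{(|v|^2-\Delta_\infty(v))/2}$ in the second.

Up to constant factors, $Q_m(z)$ equals $(1+z)^{m/2-1}e^{-z/2}$ for $z\ge0$. The ratio is therefore bounded by

$$\frac{Q_m\big(z-(1-c)|v|^2\big)}{Q_m(z)}\le\text{const}\cdot(1+|v|)\,e^{(1-c)|v|^2/2},$$

which has finite expectation. Dominated convergence gives

$$\lim_{z\to\infty}\frac{\Pr(T^*_C>z)}{Q_m(z)}=\Pr(\omega\in\mathcal K)\int_{V^\perp}\frac{e^{-\Delta_\infty(v)/2}}{(2\pi)^{\dim V^\perp/2}}\,dv\ \in(0,\infty). \tag{5.5}$$

Thus $m$ is the effective number of degrees of freedom in the far tail.

**One boundary on a nuisance parameter.** Let $\nu\ge1$. Let $E$ be the space of predictions when each data set has its own $\theta_S$ but $\xi$ is common. It splits orthogonally as $E=E_0\oplus\operatorname{range}J$, with $\dim E_0=\nu$. Without boundaries we have $\mathcal K=E_0$ and $m=\nu$.

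Now take $C=\{e^T\xi\ge0\}$ with $e\ne0$. Then $\mathcal K$ consists of the $g\in E$ with $e^Tg_P\ge0$ and $J^Tg=-\mu\,(0,e)$ for some $\mu\ge0$. Explicitly,

$$\mathcal K=\big\{\eta-\mu JF^{-1}(0,e)\ :\ \eta\in E_0,\ \ 0\le\mu\,e^TUe\le e^T\eta_P\big\}.$$

So $m=\nu$ if $e^T\eta_P$ vanishes on $E_0$, and $m=\nu+1$ otherwise.

Regard $e$ as a vector in the prior coordinates of data space. The first case occurs exactly when its projections onto $E$ and onto the range of $J$ have equal length. Their squared lengths are the variances of $e^T\hat\xi$ in the two corresponding fits, namely $e^T(I+\sum_SG_S)^{-1}e$ and $e^TUe$. By (5.5), as $z\to\infty$,

$$\frac{\Pr(T^*_C>z)}{\Pr(T^*>z)}\sim\begin{cases}\text{const}&\text{if }\ e^TUe=e^T(I+\sum_SG_S)^{-1}e,\\[2pt] \text{const}\cdot\sqrt z&\text{otherwise,}\end{cases} \tag{5.6}$$

with positive constants.

Ignoring the boundary thus makes the $p$-value too small by an unbounded factor exactly when sharing $\theta$ improves the determination of $e^T\xi$. For a regular model with $N=2$ and $p=q=1$, this means $B_0\ne0$. Equivalently, the two data sets have different slopes $d\hat\theta/d\xi$ of the profiled best fit. The covariance matrices of the toy experiments in Ref. [2] have slopes of opposite sign.

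## 6 Numerical results

All numbers below are evaluated from closed expressions.

### 6.1 Two data sets without boundaries

Take a regular model with $N=2$ and $p=q=1$. Equations (3.8) and (4.4) become

$$Q_1(z)\le\Pr(T^*>z)\le\frac{e^{-z/2}}{\sqrt2}\quad(z\ge1),\qquad\Pr(T^+>z)\le Q_1(z/2)\quad(z\ge10).$$

| $z$ | smallest PG\* $p$-value | largest PG\* $p$-value | largest PG⁺ $p$-value |
|---|---|---|---|
| 12 | $5.3\times10^{-4}$ | $1.8\times10^{-3}$ | $1.4\times10^{-2}$ |
| 16 | $6.3\times10^{-5}$ | $2.4\times10^{-4}$ | $4.7\times10^{-3}$ |
| 25 | $5.7\times10^{-7}$ | $2.6\times10^{-6}$ | $4.1\times10^{-4}$ |

In this range, counting parameters fixes the PG\* $p$-value within a factor of five. Ref. [2] observed that the tail of PG⁺ can lie above its weak-prior limit $\chi^2_2$. The last column gives the largest possible excess, which is more than a factor of 100 at $z=25$.

### 6.2 A regular model with a convex boundary

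Let $N=2$ and $p=2$. With unit errors, the first data set measures $(\theta_1+\theta_2,\ \epsilon^2\theta_1,\ \epsilon\xi)$ and the second measures $(\theta_1-\theta_2,\ \epsilon^2\theta_1,\ \epsilon\xi)$. Denote the observations by $(\alpha_S,\beta_S,\zeta_S)$. The model is regular. As $\epsilon\to0$ we have $M_S\to0$ and $U\to I$, so without boundaries both statistics tend to $\chi^2_2$.

Now impose $|\xi|\le\epsilon\theta_1$, so that $k=q+1$. Write $t_\pm=\max(\pm t,0)$.

In an individual fit, $\theta_2$ absorbs $\alpha_S$. The point with $\xi=y_P$ and $\epsilon^2\theta_1=\max(\beta_S,\epsilon|y_P|)$ is allowed, and its $\chi^2$ tends to $(\beta_S)_-^2+|\zeta_S|^2$. Minimising separately over $\theta_1\ge0$ and $\xi$ gives a lower bound with the same limit.

In the combined fit, minimising over $\theta_2$ leaves the term $(\beta_0-\sqrt2\,\theta_1)^2$, with $\beta_0=(\alpha_1+\alpha_2)/\sqrt2$. So $\hat\theta_1$ stays bounded and $\hat\xi_C\to0$. The minimum tends to $(\beta_0)_-^2+\sum_{S=1}^2(\beta_S^2+|\zeta_S|^2)+|y_P|^2$.

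Subtracting, we find

$$T^*_C\to(\beta_0)_-^2+(\beta_1)_+^2+(\beta_2)_+^2+|y_P|^2,\qquad T^+_C-T^*_C\to|y_P|^2 .$$

The limiting tail of $T^*_C$ is $(Q_q+3Q_{q+1}+3Q_{q+2}+Q_{q+3})/8$. At every $z$ this is at least one eighth of the bound (5.1), which here tends to $Q_{q+3}$. The limiting tail of $T^+_C$ is at least $Q_q(z/2)$.

The table gives the limiting rates of false rejection when the boundary is ignored and the nominal level is $10^{-3}$, that is, $z=13.8$.

| $q$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| PG\* | 0.0064 | 0.026 | 0.073 | 0.28 |
| bound (5.1) for PG\* | 0.017 | 0.055 | 0.13 | 0.39 |
| PG⁺, at least | 0.031 | 0.14 | 0.32 | 0.73 |

## 7 Summary

Equations (3.6) and (4.2) extend the null distributions of Ref. [2] to any number of data sets and parameters. They do not require any single data set to determine the parameters.

The main result (5.2) is the exact worst-case tail of PG\* over all Fisher matrices, prior strengths and physical regions. Above the stated threshold it gives the smallest valid $p$-value that depends only on the statistic and on $N,\nu,q,k$. When the Fisher matrices are known, (5.1) gives a smaller one. For PG⁺ without boundaries the worst case is (4.4), and in general it is neither the weak-prior nor the strong-prior limit. Equation (5.6) and section 6.2 show that a correction for boundaries is needed even for regular models.

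All results assume normal errors and predictions linear in the parameters. We have not determined the best thresholds for PG\* with $N\ge3$ or for PG⁺. The worst case of PG⁺ also remains open with boundaries, and when (4.3) fails.

## A Two properties of generalised $\chi^2$ distributions

Let $W=\sum_l\lambda_lX_l$, with real weights and independent $X_l\sim\chi^2_1$. Its characteristic function is $\phi(t)=\prod_l(1-2it\lambda_l)^{-1/2}$.

**Transfer of weight.** The following identity goes back to Refs. [9]. Suppose $l\ne j$ and $\lambda_l,\lambda_j\ne0$. Let $f_{lj}$ and $\phi_{lj}$ be the density and characteristic function of $W+\lambda_l\chi^2_2+\lambda_j\chi^2_2$. This variable has at least six non-zero weights. Direct differentiation gives

$$(\partial_{\lambda_l}-\partial_{\lambda_j})\phi=-2t^2(\lambda_l-\lambda_j)\,\phi_{lj}.$$

We insert this in the Gil-Pelaez inversion formula

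$$\Pr(W>z)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}[e^{-itz}\phi(t)]}{t}\,dt .$$

Differentiation under the integral is allowed, because $t\,\phi_{lj}(t)=O(t^{-2})$ locally uniformly in the weights. The result is

$$(\partial_{\lambda_l}-\partial_{\lambda_j})\Pr(W>z)=-2(\lambda_l-\lambda_j)\,f'_{lj}(z). \tag{A.1}$$

**Position of the mode.** Yamazato's theorem [13] states that every self-decomposable distribution on the line is unimodal. This class contains the normal and gamma laws, and it is closed under convolution and multiplication by real constants. It therefore contains $W$, as well as the variable $\chi^2_n+\sigma Z$ of section 3.2 with fixed $\sigma$.

Discard the zero weights and suppose at least five remain. Then $t\phi(t)$ is integrable, so $W$ has a continuously differentiable density $f$. Let $f_l$ be the density of $W+\lambda_l\chi^2_2$. Comparing Fourier transforms gives

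$$x f=\sum_l\lambda_lf_l,\qquad f=f_l+2\lambda_lf_l'.$$

The first relation is the standard integral equation for self-decomposable densities, which was used to study their modes in Ref. [14]. Differentiating it and inserting the second gives

$$f+xf'=\tfrac12\sum_l(f-f_l). \tag{A.2}$$

Let $x_0$ be a mode, and put $u_l=1-f_l(x_0)/f(x_0)$. Each $f_l$ is an average of translates of $f$, so $u_l\ge0$. Since $f'(x_0)=0$, eq. (A.2) gives $\sum_lu_l=2$. The integral equation gives $x_0=\sum_l\lambda_l-\sum_l\lambda_lu_l$. Hence $x_0\le\mathbb E\,W-2\min_l\lambda_l$, and by unimodality

$$f'(z)\le0\qquad\text{for all }\ z\ge\mathbb E\,W-2\min_l\lambda_l . \tag{A.3}$$
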